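\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\operatorname{F}}
\newcommand{\DF}{\operatorname{DF}}
\newcommand{\DFr}{\operatorname{DF}_{\mathrm{res}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bj}{\mathbf{j}}
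\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{On the expressivity of decision forests\\ and the convergence rate of BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of decision trees with hard splits can exploit H\"older smoothness up to the input dimension. We determine their approximation rate for every number of trees, up to logarithmic factors. For smoothness strictly between one and the dimension, order $\log\log N$ trees are necessary and sufficient for the optimal rate with $N$ leaves. Higher smoothness can be reached by stacking forests that split on residuals. As an application, we obtain matching upper and lower bounds on the posterior contraction rate of Bayesian additive regression trees (BART) over all H\"older classes.
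\end{abstract}

\section{Introduction}

Sums of decision trees remain among the most accurate predictors for tabular data \cite{GOV}. They are the output of random forests \cite{Bre}, of gradient boosting \cite{Fri}, and of Bayesian additive regression trees (BART) \cite{CGM}. These methods fit piecewise constant functions, so one may expect them to gain nothing from smoothness beyond Lipschitz continuity. For a single tree this is correct. One of its $N$ leaves has a side of length at least $N^{-1/d}$, and even $x_1+\dots+x_d$ is approximated on the unit cube with an error of at least this order.

The theory of BART over H\"older classes stops at the same point. For $\beta$-H\"older regression functions of $d$ variables, the posterior is known to contract at the minimax rate $n^{-\beta/(2\beta+d)}$, up to logarithmic factors, when $\beta\le1$ \cite{RP,RS,JR}; see \cite{XGT} for related results on empirical risk minimization over single trees. To reach $\beta>1$, the model has been changed by softening the splits \cite{LY} or by placing smooth functions in the leaves \cite{YGD}. To our knowledge, it has remained open whether BART with hard splits attains the minimax rate for $\beta>1$, and how its rate depends on the number of trees. We answer both questions.

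An example shows why the number of trees matters. With $b_j(x)$ the $j$-th binary digit of $x$,
\[
x_1x_2=\sum_{j_1,j_2\ge1}2^{-j_1-j_2}\,b_{j_1}(x_1)\,b_{j_2}(x_2).
\]
For an error of about $2^{-\lambda}$ it is enough to keep the indices in the triangle $j_1+j_2\le\lambda$. A tree that reads $k_1$ digits of $x_1$ and $k_2$ digits of $x_2$ has $2^{k_1+k_2}$ leaves and can represent all terms in the rectangle $[0,k_1]\times[0,k_2]$. A single rectangle covering the triangle has $k_1+k_2\ge2\lambda$, while a staircase of $T$ rectangles needs only $k_1+k_2=(1+1/T)\lambda$. Thus $T$ trees with $N$ leaves give an error of about $N^{-T/(T+1)}$. We prove that a covering problem of this kind gives the exact rate for all $d$, $\beta$ and $T$, even if the trees are chosen freely.

Several earlier results show that forests can beat single trees on smooth targets. Averaging random partitions reduces the bias \cite{AG}. Mondrian forests are minimax optimal for $\beta\le2$ away from the boundary \cite{MGS}, and debiased versions reach every $\beta$ \cite{CKU}. These guarantees use a number of trees that is polynomial in $n$. Higher smoothness is also attained by specially shifted P\'olya trees in univariate density estimation \cite{Ran}, and \cite{VW} studies tree ensembles by spectral methods. Sums of rectangle indicators attain the rate $n^{-1/3}$, up to logarithmic factors, under bounds on the Hardy--Krause variation or related quantities \cite{FGS,KG}.

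In approximation theory, the expansion above is a sparse grid expansion \cite{BG,DTU}. If the number of trees is unrestricted, our upper bound for forests is essentially contained in that literature. The closest result for a fixed number of trees is due to Davydov and Rabarison \cite{DR}, who reach the order $N^{-2/(d+1)}$ with a sum of $d$ piecewise constant functions. What is new here is the rate for every number of trees, the matching lower bound for arbitrary partitions into boxes, and the resulting rate of BART.

We also consider deep forests \cite{ZF}, in which each layer receives the input together with the outputs of the preceding layer. Benefits of depth have been shown for chessboard and parity targets \cite{ABS,LWZY}. For smooth targets we use techniques that Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} developed for Heaviside networks with skip connections.

Section~\ref{sec:forest} shows that $T$ trees with $N$ leaves have worst-case error $N^{-1/\kappa_T}$, where $\kappa_T$ is the value of a covering problem, and describes how $\kappa_T$ decreases with $T$. Section~\ref{sec:deep} treats deep forests. Section~\ref{sec:reg} proves that BART with $T$ trees contracts at the rate $n^{-1/(2+\kappa_T)}$ and, in the worst case, no faster. In particular, BART with polylogarithmically many trees adapts to every $\beta\le d$ and to no $\beta>d$. Table~\ref{tab} collects the approximation rates.

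\begin{table}[t]
\centering
\caption{\textbf{Overview of the rates.} Worst-case approximation error over a $\beta$-H\"older ball with $N$ leaves in total, up to powers of $\log N$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Model & Smoothness & Error\\
\midrule
one tree & $\beta>0$ & $N^{-(\beta\wedge1)/d}$\\
$T$ trees & $1<\beta<d$ & $N^{-1/\kappa_T}$, \ $\kappa_T=d/\beta+e^{-\Theta(T)}$\\
$T$ trees & $\beta\ge d\ge2$ & $N^{-1/\kappa_T}$, \ $\kappa_T=1+\Theta(T^{-1/(d-1)})$\\
$L\ge2$ layers, $O(1)$ trees & $\beta>0$ & $N^{-(\beta\wedge d)/d}$\\
the same with residual splits & $\beta<Ld$ & $N^{-\beta/d}$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textit{Notation}: Let $\N=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. The symbol $\log$ stands for the logarithm to base two, and $\wedge,\vee$ for the minimum and maximum. Inequalities and maxima of vectors are taken coordinatewise. For $\bu\in\R^d$ we write $|\bu|=\sum_i|u_i|$ and denote the ordered entries by $u_{(1)}\ge\dots\ge u_{(d)}$; also $\one=(1,\dots,1)$. Functions are defined on $[0,1)^d$, and $\vol$ is Lebesgue measure. The dimension $d$, the smoothness $\beta$ and the radius $M$ are fixed throughout. Unless stated otherwise, the positive constants $c,C$, the constants hidden in $\lesssim$, and the meaning of ``sufficiently large'' depend only on these three numbers. In particular, they do not depend on the number of trees.

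\section{Forests}\label{sec:forest}

\subsection{Mathematical definition}

A \emph{tree} over a list of real-valued features is a finite binary tree with a test $z<c$ at each internal node, where $z$ is one of the features and $c\in\R$, and with a real value at each leaf. It maps an input to the value of the leaf selected by the tests. A \emph{forest} is a finite sum of trees. In this section the features are $x_1,\dots,x_d$. The leaves of a tree then form a partition of $[0,1)^d$ into boxes $A=A_1\times\dots\times A_d$. We set
\[
\F(T,N):=\{\text{forests with at most $T$ trees and at most $N$ leaves in total}\}.
\]

\begin{definition}[H\"older ball]
Write $\beta=q+s$ with $q\in\N$ and $s\in(0,1]$. The class $\cH=\cH_d^\beta(M)$ consists of the functions $f$ with
\[
\sum_{|\alpha|\le q}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=q}\ \sup_{\bx\ne\by}\frac{|\partial^\alpha f(\bx)-\partial^\alpha f(\by)|}{\|\bx-\by\|_\infty^s}\le M .
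\]
The worst-case error of a function class $\mathcal G$ is $\err(\mathcal G):=\sup_{f\in\cH}\inf_{g\in\mathcal G}\|f-g\|_\infty$.
\end{definition}

\subsection{Approximation of H\"older smooth functions}

The triangle from the introduction is replaced by a polytope that depends on $\beta$.

\begin{definition}[Covering exponent]
Let $w_i:=((\beta-i+1)\vee0)\wedge1$ for $i\in[d]$, and
\[
\phi(\bu):=\sum_{i=1}^dw_iu_{(i)},\qquad \cP:=\{\bu\in[0,\infty)^d:\phi(\bu)\le1\}.
\]
Vectors $\bv_1,\dots,\bv_T\in[0,\infty)^d$ \emph{cover} $\cP$ if every $\bu\in\cP$ satisfies $\bu\le\bv_t$ for some $t$. We define
\[
\kappa_T:=\min\Big\{\max_{t\in[T]}|\bv_t|\ :\ \bv_1,\dots,\bv_T\text{ cover }\cP\Big\}.
\]
\end{definition}

For an integer $\beta\le d$, the function $\phi$ is the sum of the $\beta$ largest entries. The minimum exists because limits of covers are covers. Since $(1,0,\dots,0)\in\cP\subseteq[0,1/w_1]^d$, we have $1\le\kappa_T\le d/w_1$ for all $T$.

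\begin{theorem}\label{thm:main}
There exist a constant $C$ and a function $f^*\in\cH$ such that the following holds for all sufficiently large $N$ and all $T\ge1$.
\begin{enumerate}
\item[(i)] $\err(\F(T,N))\lesssim N^{-1/\kappa_T}(\log N)^{2d+1}$.
\item[(ii)] Every $g\in\F(T,N)$ satisfies
\[
\vol\Big\{\bx:\ |g(\bx)-f^*(\bx)|>N^{-1/\kappa_T}(\log N)^{-C}\Big\}\ge(\log N)^{-C}.
\]
\end{enumerate}
\end{theorem}

Hence the worst-case error is $N^{-1/\kappa_T}$, up to logarithmic factors, in every $L^p$-norm with $1\le p\le\infty$. Appendix~\ref{app:forest} contains the proof. The upper bound uses dyadic grids that do not depend on the target. The lower bound is harder, because the shape of the leaves may change arbitrarily from place to place. At most points, the $T$ leaves containing the point have shapes that fail to cover a multiple of $\cP$. One shape is therefore missed on a large set. This set contains all corners of many boxes of that shape, and the mixed difference of the forest vanishes on each of them. We construct $f^*$ so that its mixed differences are rarely small, for all shapes at once.

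\subsection{The role of the number of trees}

\begin{proposition}\label{prop:kappa}
The sequence $(\kappa_T)_T$ is non-increasing, $\kappa_1=d/(\beta\wedge1)$, and $\kappa_T\ge d/(\beta\wedge d)$. In particular, it is constant if $\beta\le1$ or $d=1$. In the other cases:
\begin{enumerate}
\item[(i)] If $1<\beta<d$, then $e^{-CT}\lesssim\kappa_T-d/\beta\lesssim e^{-cT}$.
\item[(ii)] If $1<\beta<d=2$, then for every integer $m\ge1$,
\[
\kappa_{2m}=\frac2\beta+\frac1{\beta\sum_{l=1}^m(\beta-1)^{-l}}.
\]
\item[(iii)] If $\beta\ge d\ge2$, then $T^{-1/(d-1)}\le\kappa_T-1\le(d-1)/\lfloor T^{1/(d-1)}\rfloor$. For $d=2$ this gives $\kappa_T=1+1/T$.
\end{enumerate}
\end{proposition}

There are thus thresholds at $\beta=1$ and $\beta=d$. For $\beta\le1$, one tree has the rate $N^{-\beta/d}$. For $1<\beta<d$, no fixed number of trees attains this rate, but the loss in the exponent is exponentially small in $T$, and it reduces to a logarithmic factor at $T$ of order $\log\log N$. For $\beta>d$, the rate saturates at $N^{-1}$ however many trees are used. For $d=T=\beta=2$, the order $N^{-2/3}$ of \cite{DR} is optimal among partitions into boxes.

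\section{Deep forests}\label{sec:deep}

A tree pays for all the leading digits of a coordinate in order to read a later one. If a previous layer supplies the digits as separate features, this cost disappears.

\subsection{Mathematical definition}

A \emph{deep forest} is a sequence of layers, each of which is a finite list of forests. The features of the first layer are $x_1,\dots,x_d$. The features of each later layer are $x_1,\dots,x_d$ and the outputs of the forests in the preceding layer. The last layer consists of one forest, which gives the output. We write $\DF(L,T,N)$ for the deep forests with at most $L$ layers, $T$ trees and $N$ leaves in total.

We also allow \emph{residual splits} $x_i-z<c$, where $z$ is an output of the preceding layer. They are a special case of the splits on linear combinations of features in \cite{Bre}. The resulting class is $\DFr(L,T,N)$, so that
\[
\F(T,N)=\DF(1,T,N)\subseteq\DF(L,T,N)\subseteq\DFr(L,T,N).
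\]

\begin{proposition}\label{prop:deeplower}
For all $L,T\ge1$ and $N\ge2$,
\[
\err(\DF(L,T,N))\gtrsim N^{-1}\vee(N\log N)^{-\beta/d},\qquad
\err(\DFr(L,T,N))\gtrsim N^{-L}\vee(N\log N)^{-\beta/d}.
\]
\end{proposition}

Depth alone therefore does not remove the saturation at $N^{-1}$. The bounds $N^{-1}$ and $N^{-L}$ come from counting pieces along a line, as in Theorems 1 and 3 of \cite{KCLS}.

\subsection{Approximation of H\"older smooth functions}

\begin{theorem}\label{thm:deep}
Let $L\ge2$. There is a number $T_0$, depending only on $d$, $\beta$ and $L$, such that for all sufficiently large $N$:
\begin{enumerate}
\item[(i)] $\err(\DF(2,T_0,N))\lesssim N^{-(\beta\wedge d)/d}$.
\item[(ii)] If $\beta<Ld$, then $\err(\DFr(L,T_0,N))\lesssim N^{-\beta/d}$.
\end{enumerate}
The constants may depend on $L$.
\end{theorem}

Both results of this section are proved in Appendix~\ref{app:deep}. The construction takes two devices from Lemma 13 and Theorem 8 of \cite{KCLS}: digits are extracted by comparing the input with its current truncation, and a Taylor polynomial is written as a linear combination of products of digits. We use a base that is a small power of $N$, which keeps the numbers of layers and trees bounded.

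By Theorem~\ref{thm:main}, a second layer gives a polynomial improvement over every bounded number of trees whenever $\beta>1$ and $d\ge2$. With residual splits, each further layer extends the range of attainable smoothness by $d$.

\section{Application to nonparametric regression}\label{sec:reg}

The data $\mathcal D_n$ are $n$ independent pairs $(\bX_i,Y_i)$ with
\[
Y_i=f_0(\bX_i)+\varepsilon_i .
\]
The $\bX_i$ have a common density on $[0,1)^d$ that is bounded away from zero and infinity, and the $\varepsilon_i$ are standard normal and independent of the $\bX_i$. As in \cite{RP,RS}, the loss is the empirical norm $\|h\|_n^2=n^{-1}\sum_ih(\bX_i)^2$. The benchmark for $f_0\in\cH$ is the minimax rate $n^{-\beta/(2\beta+d)}$ \cite{Sto}.

We use the BART prior of \cite{CGM} with continuous thresholds. It has parameters $p_0\in(0,1)$ and $\nu,\sigma>0$, and it draws $T$ independent trees as follows. Starting from the cell $[0,1)^d$ at depth zero, a node at depth $k$ is split with probability $p_0(1+k)^{-\nu}$. The splitting coordinate is uniform on $[d]$, and the threshold is uniform on the corresponding side of the cell. The leaf values are independent $\mathcal N(0,\sigma^2/T)$ variables. We write $g$ for the sum of the trees, $\Pi$ for the prior, and $\Pi(\cdot\mid\mathcal D_n)$ for the posterior. In this section constants may also depend on $p_0,\nu,\sigma$ and on the bounds for the design density.

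\begin{theorem}\label{thm:bart}
Let the number of trees satisfy $1\le T_n\le(\log n)^d$ for large $n$, and put $\epsilon_n:=n^{-1/(2+\kappa_{T_n})}$. There is a constant $C$ such that, as $n\to\infty$,
\[
\sup_{f_0\in\cH}\E_{f_0}\Pi\Big(\|g-f_0\|_n\ge C\epsilon_n(\log n)^{d+1}\ \Big|\ \mathcal D_n\Big)\to0,
\]
and, for the function $f^*\in\cH$ of Theorem~\ref{thm:main},
\[
\E_{f^*}\Pi\Big(\|g-f^*\|_n\le\epsilon_n(\log n)^{-C}\ \Big|\ \mathcal D_n\Big)\to0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:reg}, combines Theorem~\ref{thm:main} with the prior mass argument of \cite{GGV} and its use for lower bounds in \cite{Cas}. For example, if $d=2$ and $\beta\ge2$, then BART with $T$ trees has the rate $n^{-T/(3T+1)}$. If $d=2$ and $\beta=3/2$, the exponent is $1/4$ for one tree, $3/11$ for two trees and about $0.299$ for ten trees. The minimax exponent is $0.3$.

Call BART \emph{rate optimal} for $\beta$ if its posterior contracts at the rate $n^{-\beta/(2\beta+d)}(\log n)^C$ for some $C$, uniformly over $\cH$.

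\begin{corollary}\label{cor:bart}
Under the assumptions of Theorem~\ref{thm:bart}:
\begin{enumerate}
\item[(i)] For $1<\beta<d$, BART is rate optimal if $T_n\ge C\log\log n$ for all large $n$, and only if $T_n\ge c\log\log n$ for all large $n$.
\item[(ii)] With $T_n=\lceil(\log n)^{d-1}\rceil$, which does not depend on $\beta$, it is rate optimal for all $\beta\le d$.
\item[(iii)] It is not rate optimal for any $\beta>d$.
\end{enumerate}
\end{corollary}

Deep forests with residual splits cover the remaining range.

\begin{corollary}\label{cor:lse}
Let $L\ge2$, $\beta<Ld$, $f_0\in\cH$ and $N=\lceil(n/\log n)^{d/(2\beta+d)}\rceil$. For sufficiently large $n$, with probability at least $1-1/n$, every least squares estimator $\widehat f$ over $\DFr(L,T_0,N)$ satisfies
\[
\|\widehat f-f_0\|_n\lesssim(\log n/n)^{\beta/(2\beta+d)} .
\]
The constants may depend on $L$.
\end{corollary}

\section{Discussion}

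Hard splits do not confine a forest to Lipschitz rates. The limit is smoothness $d$, and below this limit very few trees are needed. The lower bound of Theorem~\ref{thm:main} concerns the function class, so it applies to every fitting algorithm, including gradient boosting. The upper bounds concern the exact posterior and exact least squares. They do not show that greedy fitting or a Markov chain finds the elongated cells used in the constructions.

The lower bound in Theorem~\ref{thm:bart} is a statement about draws from the posterior. The posterior mean averages infinitely many forests and may converge faster. Its rate remains open, as does the regime of polynomially many trees. We have assumed a known noise variance, and we have not optimized the logarithmic factors or the dependence of the constants on $d$.

\appendix

\section{Proofs of Section \ref{sec:forest}}\label{app:forest}

For $x\in[0,1)$ and $j\in\N$, let $\pi_j(x)=2^{-j}\lfloor2^jx\rfloor$ and $I_j(x)=[\pi_j(x),\pi_j(x)+2^{-j})$. For $\bj\in\N^d$, the boxes $I_{j_1}(x_1)\times\dots\times I_{j_d}(x_d)$ are the \emph{cells of shape} $\bj$. A function that is constant on these cells is a complete binary tree of depth $|\bj|$ in which every split is at a midpoint. We call it a \emph{dyadic tree}. The function $\phi$ is monotone and positively homogeneous, and $\phi(\bj)\ge w_1\|\bj\|_\infty$. Therefore
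\begin{equation}\label{eq:count}
\#\{\bj\in\N^d:\phi(\bj)\le\lambda\}\lesssim\lambda^d\qquad(\lambda\ge1).
\end{equation}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

\begin{lemma}\label{lem:upper}
Let $f\in\cH$, $T\ge1$ and $\lambda\ge1$. There are dyadic trees $g_1,\dots,g_T$, each with at most $2^{\lambda\kappa_T}$ leaves and with $\|g_t\|_\infty\lesssim1$, such that
\[
\|f-g_1-\dots-g_T\|_\infty\lesssim\lambda^d2^{-\lambda}.
\]
At most $C\lambda^d$ of them are non-zero.
\end{lemma}

\begin{proof}
Let $Q_{i,j}$ be the operator that replaces the argument $x_i$ by $\pi_j(x_i)$, let $Q_{i,-1}=0$, and put
\[
D_\bj:=\prod_{i=1}^d(Q_{i,j_i}-Q_{i,j_i-1}).
\]
Then $D_\bj f$ is constant on the cells of shape $\bj$. We claim that
\begin{equation}\label{eq:Dj}
\|D_\bj f\|_\infty\le2^dM2^{-\phi(\bj)} .
\end{equation}
By symmetry assume $j_1\ge\dots\ge j_d$, and let $k$ be the number of non-zero entries. Since $\pi_j(x)=\pi_{j-1}(x)+2^{-j}b_j(x)$,
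\[
D_\bj f(\bx)=b_{j_1}(x_1)\cdots b_{j_k}(x_k)\,(\Delta_1\cdots\Delta_kf)(\by).
\]
Here $\Delta_i$ is the forward difference with step $2^{-j_i}$ in coordinate $i$, while $y_i=\pi_{j_i-1}(x_i)$ for $i\le k$ and $y_i=0$ for $i>k$. If $k\le q$, the difference is an integral of $\partial_1\cdots\partial_kf$ over a $k$-dimensional box of volume $2^{-|\bj|}=2^{-\phi(\bj)}$. If $k>q$, we write the first $q$ differences as such an integral, apply the H\"older condition to $\Delta_{q+1}$, and bound each remaining difference by a factor of two. This gives $2^dM2^{-j_1-\dots-j_q-sj_{q+1}}$ and proves \eqref{eq:Dj}.

By \eqref{eq:count} and \eqref{eq:Dj}, $\sum_\bj\|D_\bj f\|_\infty\lesssim1$. The sum over $\bj\le m\one$ telescopes to $f(\pi_m(x_1),\dots,\pi_m(x_d))$, so $\sum_\bj D_\bj f=f$. Moreover,
\[
\sum_{\phi(\bj)>\lambda}\|D_\bj f\|_\infty\lesssim\sum_{m\ge0}(\lambda+m+1)^d2^{-\lambda-m}\lesssim\lambda^d2^{-\lambda}.
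\]
Take a cover $\bv_1,\dots,\bv_T$ of $\cP$ with $|\bv_t|\le\kappa_T$. If $\phi(\bj)\le\lambda$, then $\bj/\lambda\in\cP$, and we assign $\bj$ to one index $t$ with $\bj\le\lfloor\lambda\bv_t\rfloor$. Let $g_t$ be the sum of the functions $D_\bj f$ assigned to $t$. It is constant on the cells of shape $\lfloor\lambda\bv_t\rfloor$, of which there are at most $2^{\lambda\kappa_T}$. The last assertion follows from \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Define $\lambda$ by $2^{\lambda\kappa_T}=N/(\log N)^{d+1}$. For large $N$ we have $1\le\lambda\le\log N$, and the non-zero trees of Lemma~\ref{lem:upper} have at most $CN/\log N\le N$ leaves in total. Since $\kappa_T\ge1$, the error is at most $C(\log N)^{2d+1}N^{-1/\kappa_T}$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

Fix a shape $\bj$. Choose a cell of this shape uniformly at random, and let $\bU,\bV$ be independent uniform points in that cell. For $\omega\in\{0,1\}^d$, the \emph{corner} $\bZ^\omega$ has $i$-th coordinate $U_i$ if $\omega_i=0$ and $V_i$ if $\omega_i=1$. Each corner is uniformly distributed on $[0,1)^d$. The random mixed difference of a function $h$ is
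\[
\Box_\bj h:=\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}h(\bZ^\omega).
\]
For a product $h(\bx)=\prod_ih_i(x_i)$ it equals $\prod_i(h_i(U_i)-h_i(V_i))$.

Put $m(\bj)=j_{(q+1)}$ if $q<d$ and $m(\bj)=0$ otherwise. We call $\bj$ \emph{saturated} if all its entries are at least $m(\bj)$. Replacing $\bj$ by $\bj\vee m(\bj)\one$ yields a saturated shape with the same value of $\phi$. For saturated $\bj$,
\begin{equation}\label{eq:sat}
\phi(\bj)=\beta\,m(\bj)+\sum_{i=1}^d\big(j_i-m(\bj)\big).
\end{equation}

\begin{lemma}\label{lem:hard}
There is a function $f^*\in\cH$ such that, for all saturated $\bj$ and all $\eta>0$,
\[
\Prob\big(|\Box_\bj f^*|\le\eta2^{-\phi(\bj)}\big)\lesssim\sqrt\eta\,(1+|\bj|)^{d+2}.
\]
\end{lemma}

\begin{proof}
Let $e_m(\bx)=\exp(\mathrm i2^m(x_1+\dots+x_d))$, let $\xi_0,\xi_1,\dots$ be independent and uniform on the complex unit disc, and put
\[
f_\xi:=c_0\sum_{m\ge0}(m+1)^{-2}\,2^{-\beta m}\operatorname{Re}(\xi_me_m).
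\]
The H\"older norm of $\operatorname{Re}(\xi_me_m)$ is at most $C2^{\beta m}$. Hence, for a small constant $c_0>0$, every realization of $f_\xi$ lies in $\cH$.

Fix a saturated $\bj$ and write $m=m(\bj)$. The variables $W_i=2^{j_i}|U_i-V_i|$ are independent with density $2(1-w)$ on $[0,1]$, so $\E W_i^{-1/2}=8/3$. Since $2^m|U_i-V_i|\le1$ and $|e^{\mathrm i\theta}-1|\ge|\theta|/2$ for $|\theta|\le1$,
\[
|\Box_\bj e_m|\ge\prod_{i=1}^d2^{m-j_i-1}W_i .
\]
Condition on $\bU$, $\bV$ and all $\xi_l$ with $l\ne m$. By rotation invariance and \eqref{eq:sat}, the variable $2^{\phi(\bj)}\Box_\bj f_\xi$ is then distributed as $a+b\operatorname{Re}\xi_m$, with $a\in\R$ and $b\gtrsim(m+1)^{-2}\prod_iW_i$. The density of $\operatorname{Re}\xi_m$ is at most one on $[-1,1]$, so $\E|a+b\operatorname{Re}\xi_m|^{-1/2}\le4b^{-1/2}$. Writing
\[
S_\bj(\xi):=\E_{\bU,\bV}\big|2^{\phi(\bj)}\Box_\bj f_\xi\big|^{-1/2},
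\]
we obtain $\E S_\bj(\xi)\lesssim m+1\le1+|\bj|$. The sum of $(1+|\bj|)^{-d-2}S_\bj(\xi)$ over all saturated $\bj$ therefore has expectation at most $C$. Choose a realization $\xi$ for which this sum is at most $C$, and let $f^*=f_\xi$. By Markov's inequality, the probability in the statement is at most $\sqrt\eta\,S_\bj(\xi)$.
\end{proof}

\begin{lemma}\label{lem:vanish}
Let $N$ be sufficiently large and $g\in\F(T,N)$. There is a saturated shape $\bj$ with
\[
2^{\phi(\bj)}\le2(\log N)^dN^{1/\kappa_T}\qquad\text{and}\qquad\Prob(\Box_\bj g=0)\gtrsim(\log N)^{-d2^d}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1}: Most points lie in a large dyadic cell inside each of their leaves.

For a leaf $A$ and $\bx\in A$, define $\bk(A,\bx)$ by
\[
k_i(A,\bx):=\min\{k\in\N:I_k(x_i)\subseteq A_i\}.
\]
This is finite for almost every $\bx\in A$. An interval contains at most two maximal dyadic subintervals of each length. Hence $\vol\{\bx\in A:\bk(A,\bx)=\bk\}\le2^{d-|\bk|}$, and for $\mu\ge1$,
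\[
\vol\{\bx\in A:|\bk(A,\bx)|>\mu\}\le2^d\sum_{l>\mu}(l+1)^{d-1}2^{-l}\lesssim\mu^{d-1}2^{-\mu}.
\]
Take $\mu=\log N+d\log\log N$ and sum over the at most $N$ leaves of $g$. For large $N$, there is a set $\Omega$ of volume at least $1/2$ such that $|\bk(A,\bx)|\le\mu$ for all $\bx\in\Omega$ and all leaves $A\ni\bx$.

\medskip
\textbf{Step 2}: One shape is missed on a large set.

For a shape $\bj$, put
\[
G_\bj:=\{\bx:\text{ for every leaf $A\ni\bx$ there is an $i$ with }I_{j_i}(x_i)\subseteq A_i\}.
\]
This set increases with $\bj$. Let $\lambda=(\mu+1)/\kappa_T$ and $\bx\in\Omega$. The point $\bx$ lies in at most $T$ leaves, one for each tree, and the corresponding vectors satisfy $|\bk(A,\bx)/\lambda|<\kappa_T$. By the definition of $\kappa_T$, they do not cover $\cP$. So there is a $\bu\in\cP$ such that every leaf $A\ni\bx$ has a coordinate $i$ with $\lambda u_i>k_i(A,\bx)$, and hence $\lfloor\lambda u_i\rfloor\ge k_i(A,\bx)$. This means that $\bx\in G_{\lfloor\lambda\bu\rfloor}$.

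Passing to the saturated shape, we see that $\Omega$ is contained in the union of the sets $G_\bj$ with $\bj$ saturated and $\phi(\bj)\le\lambda$. By \eqref{eq:count}, one of them has $\vol(G_\bj)\gtrsim(\log N)^{-d}$. Fix this $\bj$. The first claim holds because $2^\lambda=(2N(\log N)^d)^{1/\kappa_T}$ and $\kappa_T\ge1$.

\medskip
\textbf{Step 3}: The mixed difference vanishes.

Suppose that all corners $\bZ^\omega$ lie in $G_\bj$, and let $A$ be a leaf. If $A$ contains no corner, its indicator has mixed difference zero. If it contains a corner, then $U_i,V_i\in A_i$ for some $i$, because $U_i$ and $V_i$ lie in the same dyadic interval of length $2^{-j_i}$. By the product formula, the mixed difference of the indicator is again zero. Since $g$ is a linear combination of these indicators, $\Box_\bj g=0$.

Let $\rho$ be the fraction of the random cell that belongs to $G_\bj$. By Lemma~\ref{lem:box}, applied conditionally on the cell, and by Jensen's inequality, all corners lie in $G_\bj$ with probability at least $\E\rho^{2^d}\ge\vol(G_\bj)^{2^d}$.
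\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $f^*$ from Lemma~\ref{lem:hard} and $\bj$ from Lemma~\ref{lem:vanish}, and put $p=\Prob(\Box_\bj g=0)$. We have $|\bj|\lesssim\phi(\bj)\lesssim\log N$. If $\eta=(\log N)^{-C_1}$ with a large constant $C_1$, the probability in Lemma~\ref{lem:hard} is therefore at most $p/2$. So with probability at least $p/2$,
\[
|\Box_\bj(f^*-g)|>\eta2^{-\phi(\bj)} .
\]
On this event, $|f^*-g|>2^{-d}\eta2^{-\phi(\bj)}$ at one of the $2^d$ corners. Since each corner is uniformly distributed, the last inequality holds on a set of volume at least $2^{-d-1}p$. The two bounds of Lemma~\ref{lem:vanish} complete the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kappa}}

Monotonicity is clear. The cube $[0,1/w_1]^d$ contains $\cP$, and $\cP$ contains the unit vectors divided by $w_1=\beta\wedge1$. This gives $\kappa_1$. Since $\sum_iw_i=\beta\wedge d$, the point $\one/(\beta\wedge d)$ lies in $\cP$, which gives the general lower bound.

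\medskip
\noindent\textbf{(i)} Here $w_1=1>w_d$ and $\sum_iw_i=\beta$. For $0\le\tau\le1/\beta$, the point
\[
\bu(\tau):=\one/\beta+\tau(\beta-1,-1,\dots,-1)
\]
lies in $\cP$, and for $\tau>\tau'$,
\begin{equation}\label{eq:join}
|\bu(\tau)\vee\bu(\tau')|=d/\beta+(\beta-1)\tau-(d-1)\tau' .
\end{equation}
Let $\theta=(\beta-1)/(2d-2)<1$. In any cover by $T$ vectors, two of the $T+1$ points $\bu(\theta^k/\beta)$, $0\le k\le T$, are dominated by the same vector. By \eqref{eq:join}, $\kappa_T\ge d/\beta+(d-1)\theta^T/\beta$.

For the upper bound, write $\bu\in\cP$ as $\bu=\one/\beta+\bz$ and put $\delta=d/\beta-|\bu|=-\sum_iz_i$. Since $\sum_iw_iz_{(i)}\le0$,
\[
(1-w_d)(z_{(1)}-z_{(d)})\le\sum_{i<l}(w_i-w_l)(z_{(i)}-z_{(l)})=d\sum_iw_iz_{(i)}+\beta\delta\le\beta\delta .
\]
It follows that $0\le\delta\le d$ and $\|\bz\|_\infty\le a\delta$, where $a=1+\beta/(1-w_d)$.

For $k\ge1$, consider the points of $\cP$ with $d2^{-k}<\delta\le d2^{1-k}$. Round each coordinate up to a multiple of $2^{-k}$. The rounded vectors have norm at most $d/\beta$, and there are at most $K=\lceil4ad+2\rceil^d$ of them. The points with $\delta\le d2^{-m}$ are dominated by the single vector $(1/\beta+ad2^{-m})\one$. Together with the vectors for $k=1,\dots,m$, this gives $\kappa_{Km+1}\le d/\beta+ad^22^{-m}$ for all $m\in\N$.

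\medskip
\noindent\textbf{(ii)} Let $\eta$ be the second summand in the statement and $\tau_k=\eta\sum_{l=1}^k(\beta-1)^{-l}$. Then $\tau_0=0$, $\tau_m=1/\beta$, and $(\beta-1)\tau_k-\tau_{k-1}=\eta$. The points $\bu(\tau_k)$, $0\le k\le m$, and their mirror images in the diagonal are $2m+1$ points on the broken line from $(1,0)$ through $\one/\beta$ to $(0,1)$. They include both endpoints. Every point of $\cP$ is dominated by a point of this line, and both coordinates are monotone along it. The $2m$ maxima of consecutive points therefore cover $\cP$. By \eqref{eq:join}, each has norm $2/\beta+\eta$. Conversely, in any cover by $2m$ vectors, one vector dominates two of the points, and hence two consecutive ones.

\medskip
\noindent\textbf{(iii)} Now $\phi(\bu)=|\bu|$. Let $\Sigma=\{\bu\ge0:|\bu|=1\}$. The points of $\Sigma$ dominated by $\bv$ lie in $\bv-(|\bv|-1)\Sigma$. Comparing $(d-1)$-dimensional volumes gives $T(\kappa_T-1)^{d-1}\ge1$.

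Conversely, let $m=\lfloor T^{1/(d-1)}\rfloor$ and $\bu\in\cP$. For $i<d$ choose $v_i\in\{1/m,2/m,\dots,1\}$ with $u_i\le v_i\le u_i+1/m$, and set $v_d=1+(d-1)/m-\sum_{i<d}v_i$. Then $v_d\ge u_d$ and $|\bv|=1+(d-1)/m$. At most $m^{d-1}\le T$ different vectors $\bv$ occur.\qed

\section{Proofs of Section \ref{sec:deep}}\label{app:deep}

\begin{proof}[Proof of Proposition \ref{prop:deeplower}]
Restrict a deep forest to the segment $\{(t,0,\dots,0):0\le t<1\}$. Without residual splits, the output is determined by the outcomes of the tests on input coordinates. There are fewer than $N$ such tests, so the restriction takes at most $N$ values. With residual splits, consider an interval on which all outputs of one layer are constant. On this interval each test of the next layer changes its outcome at most once. Each layer thus multiplies the number of pieces by at most $N$, and the restriction takes at most $N^L$ values. For small $c>0$, the function $cx_1$ lies in $\cH$. Its distance from a function with at most $k$ values on the segment is at least $c/(2k)$. This gives the bounds $N^{-1}$ and $N^{-L}$.

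The remaining bound is the usual shattering argument; see Proposition 7 of \cite{KCLS}. Divide the cube into $k^d$ equal subcubes and put on each a smooth bump that takes the value $\pm ck^{-\beta}$ at the center. For small $c$, all $2^{k^d}$ resulting functions lie in $\cH$. If $\err(\DFr(L,T,N))<ck^{-\beta}$, the class realizes all sign patterns at the centers. Lemmas~\ref{lem:signs} and~\ref{lem:subspaces} then give $2^{k^d}\le(Ck^dN)^{4N}(k^d+1)^N$. This fails for $k=\lceil(C_1N\log N)^{1/d}\rceil$ if $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
We begin with (ii). Fix an integer $r$ such that
\begin{equation}\label{eq:r}
r\cdot\big(d\wedge(Ld-\beta)\big)\ge q+1 .
\end{equation}
Let $B\ge2$ be an integer, to be chosen at the end. In this proof $b_l(x)$ denotes the $l$-th digit of $x$ in base $B$, and no constant depends on $B$.

\medskip
\textbf{Step 1}: Expansion in digits.

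Divide the cube into $B^{rd}$ subcubes of side $B^{-r}$. On each of them, expand the Taylor polynomial of $f\in\cH$ of degree $q$ at the lower corner into monomials. This gives functions $a_\alpha$ that are constant on the subcubes and satisfy $|a_\alpha|<C_0$ and
\[
\Big|f(\bx)-\sum_{|\alpha|\le q}a_\alpha(\bx)\,\bx^\alpha\Big|\lesssim B^{-r\beta}.
\]
Write $a_\alpha=C_0\sum_{l\ge1}B^{-l}\gamma_{\alpha,l}$, where $\gamma_{\alpha,l}$ is the $l$-th digit of $|a_\alpha|/C_0$ multiplied by the sign of $a_\alpha$. If $\bx^\alpha=x_{i_1}\cdots x_{i_k}$ with $k=|\alpha|$, then
\begin{equation}\label{eq:digits}
a_\alpha(\bx)\,\bx^\alpha=C_0\sum_{l_0,\dots,l_k\ge1}B^{-l_0-\dots-l_k}\,\gamma_{\alpha,l_0}(\bx)\prod_{t=1}^kb_{l_t}(x_{i_t}).
\end{equation}
Call $m=\sum_{t=0}^k(l_t-1)$ the order of a term. There are at most $(m+1)^q$ terms of order $m$, each of absolute value at most $C_0B^{-m}$. We keep the terms of order less than $r\beta$. Their number is bounded, and the sum of the others is at most $CB^{-r\beta}$ in absolute value.

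\medskip
\textbf{Step 2}: The first $L-1$ layers.

Layer $\ell\le L-1$ outputs the functions $\gamma_{\alpha,l}$ with $l<r\beta+1$, the digits $b_l(x_i)$ with $l\le\ell rd$, and the truncations
\[
y_{\ell,i}:=\sum_{l\le\ell rd}B^{-l}b_l(x_i),\qquad i\in[d].
\]
In the first layer, each $\gamma_{\alpha,l}$ and each of these digits is a tree with at most $B^{rd}$ leaves. In layer $\ell\ge2$, those that are already available are copied by trees with at most $2B$ leaves. The residual $x_i-y_{\ell-1,i}$ lies in $[0,B^{-(\ell-1)rd})$. Cutting this range into $B^{l-(\ell-1)rd}$ equal intervals determines $b_l(x_i)$ for $l>(\ell-1)rd$. So each new digit is a tree with residual splits and at most $B^{rd}$ leaves. In every layer, $y_{\ell,i}$ is a sum of rescaled copies of $\ell rd$ of these trees.

\medskip
\textbf{Step 3}: The last layer.

Put $h=(L-1)rd$. In the last layer, $\gamma_{\alpha,l_0}$ is a tree with at most $2B$ leaves. The digit $b_l(x_i)$ is a tree with $B$ leaves if $l\le h$, and with $B^{l-h}$ leaves if $l>h$. A product of trees is a tree, obtained by attaching a copy of one factor to every leaf of another, and the numbers of leaves multiply. A term of \eqref{eq:digits} of order less than $r\beta$ is therefore a tree with at most
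\[
2B^{\,q+1+\sum_{t=1}^k((l_t-1-h)\vee0)}\le2B^{\,q+1+((r\beta-h)\vee0)}\le2B^{rd}
\]
leaves, where the last step uses \eqref{eq:r}. The output is the sum of these trees.

\medskip
The construction uses a bounded number $T_0$ of trees, each with at most $2B^{rd}$ leaves. Let $B$ be the largest integer with $2T_0B^{rd}\le N$. For large $N$ we have $B\ge2$, and the error is at most $CB^{-r\beta}\lesssim N^{-\beta/d}$.

For (i), suppose first that $\beta\le d$ and apply the construction with $L=2$. Every retained term has $l_t\le rd=h$ for all $t$, so no residual split is used. If $\beta>d$, use the inclusion $\cH_d^\beta(M)\subseteq\cH_d^d(CM)$.
\end{proof}

\section{Proofs of Section \ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Theorem \ref{thm:bart}]
Write $T=T_n$, $\kappa=\kappa_{T_n}$ and $m_n=n\epsilon_n^2=\epsilon_n^{-\kappa}$. Since $1\le\kappa\le d/w_1$, we have $\epsilon_n\ge n^{-1/3}$ and $n^{1/3}\le m_n\le n^{1-c}$. We take $n$ sufficiently large throughout. The posterior has density $\Lambda/\int\Lambda\,d\Pi$ with respect to $\Pi$, where
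\[
\Lambda(g)=\exp\Big(\sum_{i=1}^n\varepsilon_i(g-f_0)(\bX_i)-\frac n2\|g-f_0\|_n^2\Big),\qquad\E\Lambda(g)=1 .
\]
All bounds in Steps 1--4 are uniform over $f_0\in\cH$.

\medskip
\textbf{Step 1}: Prior mass near $f_0$.

Apply Lemma~\ref{lem:upper} to $f_0$ with $\lambda=\log(1/\epsilon_n)$. It gives $T$ dyadic trees with bounded leaf values and depth at most $\log n$. They have at most $Tm_n\le n$ leaves in total, and their sum $g_0$ satisfies $\|g_0-f_0\|_\infty\lesssim\epsilon_n(\log n)^d$.

Put $\delta=n^{-4}$. Let $\mathcal B$ be the event that the random trees have the same shapes and splitting coordinates as these dyadic trees, that the relative position of each threshold within its side differs from $1/2$ by at most $\delta$, and that each leaf value differs from the prescribed one by at most $\delta$. In $\Pi(\mathcal B)$, each internal node contributes a factor of at least $2\delta p_0(1+\log n)^{-\nu}/d$, and each leaf a factor of at least $c\delta e^{-CT}$. Hence
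\[
-\ln\Pi(\mathcal B)\lesssim Tm_n(\log n+T)\lesssim m_n(\log n)^{2d}.
\]
On $\mathcal B$, induction on the depth shows that the endpoints of the sides of a node at depth $k$ are within $k\delta$ of their dyadic positions. Each leaf thus differs from its dyadic counterpart by a set of volume at most $2d\delta\log n$. Summing over the leaves gives $\|g-g_0\|_{L^2}\lesssim n\sqrt{\delta\log n}\le\epsilon_n$. Consequently $\|g-f_0\|_{L^2}\lesssim\epsilon_n(\log n)^d$ on $\mathcal B$.

\medskip
\textbf{Step 2}: The normalizing constant.

The design density is bounded, so on $\mathcal B$,
\[
\E|\ln\Lambda(g)|\lesssim\sqrt n\,\|g-f_0\|_{L^2}+n\|g-f_0\|_{L^2}^2\lesssim m_n(\log n)^{2d}.
\]
By Jensen's inequality, $\ln\int\Lambda\,d\Pi\ge\ln\Pi(\mathcal B)+\int\ln\Lambda\,d\Pi(\cdot\mid\mathcal B)$. With $H:=m_n(\log n)^{2d+1}$, Markov's inequality shows that
\begin{equation}\label{eq:evidence}
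\int\Lambda\,d\Pi\ge e^{-H}
\end{equation}
with probability at least $1-C/\log n$.

\medskip
\textbf{Step 3}: The posterior concentrates on small forests.

From some depth $k_0$ on, the splitting probability is at most $1/8$. In particular, the trees are almost surely finite. There are at most $4^k$ tree shapes with $k$ leaves, and each has at least $k-1-2^{k_0}$ internal nodes of depth at least $k_0$. A tree therefore has $k$ leaves with prior probability at most $C2^{-k}$. Since $e^{1/2}<2$, the total number $S$ of leaves satisfies $\int e^{S/2}\,d\Pi\le C^T$.

Let $K=\lceil6H\rceil\le n$. Then $\Pi(S>K)\le C^Te^{-3H}\le e^{-2H}$. By \eqref{eq:evidence} and $\E\Lambda(g)=1$,
\begin{equation}\label{eq:size}
\E\,\Pi(S>K\mid\mathcal D_n)\le C/\log n+e^{-H}\to0 .
\end{equation}

\medskip
\textbf{Step 4}: The upper bound.

On the event of Lemma~\ref{lem:noise}, every $g\in\F(T,K)$ satisfies
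\[
\Lambda(g)\le\exp\big(56K\log n-n\|g-f_0\|_n^2/4\big).
\]
This is at most $e^{-2H}$ if $\|g-f_0\|_n\ge C\epsilon_n(\log n)^{d+1}$ with a large constant $C$. If \eqref{eq:evidence} also holds, such forests have posterior probability at most $e^{-H}$. Together with \eqref{eq:size}, this proves the first assertion.

\medskip
\textbf{Step 5}: The lower bound.

Let $f_0=f^*$. Since $m_n^{-1/\kappa}=\epsilon_n$, Theorem~\ref{thm:main}(ii) with $N=K$ and the lower bound on the design density yield a constant $C_1$ with the following property. For $\zeta=(\log n)^{-C_1}$, each of the sets
\[
E_g:=\{\bx:|g(\bx)-f^*(\bx)|>\zeta\epsilon_n\},\qquad g\in\F(T,K),
\]
satisfies $\Prob(\bX_1\in E_g)\ge2\zeta$. By Lemmas~\ref{lem:signs} and~\ref{lem:subspaces}, these sets pick out at most $\Gamma=(CnK)^{4K}(2n+1)^K$ subsets of any $n$ points. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} then states that the empirical frequency of some $E_g$ differs from its probability by more than $\zeta$ with probability at most $8\Gamma e^{-n\zeta^2/32}$. This tends to zero because $m_n\le n^{1-c}$. On the complementary event,
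\[
\|g-f^*\|_n\ge\zeta^{3/2}\epsilon_n\qquad\text{for all }g\in\F(T,K).
\]
The second assertion now follows from \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bart}]
The minimax exponent is $1/(2+d/\beta)$, and $d/\beta\le\kappa_T\le d/w_1$. By Theorem~\ref{thm:bart}, BART is therefore rate optimal if and only if
\[
(\kappa_{T_n}-d/\beta)\log n=O(\log\log n).
\]
Parts (i) and (ii) follow from Proposition~\ref{prop:kappa}. For (iii), use $\kappa_T\ge1>d/\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lse}]
A minimizer exists by Lemma~\ref{lem:subspaces}. For every $g$ in the class, the definition of $\widehat f$ gives
\[
n\|\widehat f-f_0\|_n^2-2\sum_i\varepsilon_i(\widehat f-f_0)(\bX_i)\le n\|g-f_0\|_n^2-2\sum_i\varepsilon_i(g-f_0)(\bX_i).
\]
On the event of Lemma~\ref{lem:noise}, it follows that $\|\widehat f-f_0\|_n^2\le3\|g-f_0\|_\infty^2+CN\log n/n$. Theorem~\ref{thm:deep}(ii) and the choice of $N$ finish the proof.
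\end{proof}

\section{Auxiliary lemmas}

The first lemma is the standard inequality for the box norms used in \cite{Gow}.

\begin{lemma}\label{lem:box}
Let $\bU,\bV$ be independent uniform points in a box in $\R^d$, with corners $\bZ^\omega$, and let $h\ge0$ be bounded and measurable. Then $\E\prod_\omega h(\bZ^\omega)\ge(\E h(\bU))^{2^d}$.
\end{lemma}

\begin{proof}
For $d=1$ there is equality. For $d\ge2$, let $R(t)$ be the product of $h(\cdot,t)$ over the $2^{d-1}$ corners formed from the first $d-1$ coordinates. Given those coordinates, $R(U_d)$ and $R(V_d)$ are independent and identically distributed. Hence $\E[R(U_d)R(V_d)]\ge(\E R(U_d))^2$. The induction hypothesis for fixed $U_d$, followed by Jensen's inequality, gives $\E R(U_d)\ge(\E h(\bU))^{2^{d-1}}$.
\end{proof}

The next lemma combines Sauer's lemma with the fact that a $k$-dimensional vector space of functions has pseudo-dimension $k$ \cite[Chapters 3 and 11]{AB}.

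\begin{lemma}\label{lem:signs}
For affine functions $\psi_1,\dots,\psi_m$ on $\R^k$, there are at most $(m+1)^k$ different sets of the form $\{i:\psi_i(\theta)<0\}$ with $\theta\in\R^k$.
\end{lemma}

\begin{lemma}\label{lem:subspaces}
For any points $\bx_1,\dots,\bx_n$ and any $L,T,N$, the set
\[
\{(g(\bx_1),\dots,g(\bx_n)):g\in\DFr(L,T,N)\}
\]
is a union of at most $(CnN)^{4N}$ linear subspaces of dimension at most $N$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
A deep forest with at most $N$ leaves has fewer than $2N$ nodes, and each layer has fewer than $(d+1)(N+1)$ features. List the nodes tree by tree in preorder. For each node, record its feature or the fact that it is a leaf, and whether it starts a new forest or a new layer. This determines everything except the thresholds and leaf values, and there are at most $(CN)^{2N}$ such lists. Fix one of them.

Let layer $\ell$ have $s_\ell$ tests and $N_\ell$ leaves, with $N_0=0$. Once the outcomes of all tests of layer $\ell-1$ at the $n$ points are given, the outputs of that layer at these points are fixed linear functions of its leaf values. The outcomes in layer $\ell$ are then determined by at most $nN$ affine functions of $s_\ell+N_{\ell-1}$ parameters. By Lemma~\ref{lem:signs}, all tests together have at most $\prod_\ell(nN+1)^{s_\ell+N_{\ell-1}}\le(nN+1)^{2N}$ patterns of outcomes. The leaf values of the last layer affect no test. For each pattern that occurs, the output vector therefore ranges over a subspace of dimension at most $N$.
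\end{proof}

\begin{lemma}\label{lem:noise}
In the model of Section~\ref{sec:reg}, let $n$ be sufficiently large and $N\le n$. With probability at least $1-1/n$, all $g\in\DFr(L,T,N)$ satisfy
\[
\Big|\sum_{i=1}^n\varepsilon_i(g-f_0)(\bX_i)\Big|\le56N\log n+\frac n4\|g-f_0\|_n^2 .
\]
\end{lemma}

\begin{proof}
Condition on the design. By Lemma~\ref{lem:subspaces}, the vectors $((g-f_0)(\bX_i))_i$ lie in at most $n^{12N}$ subspaces of dimension at most $N+1$. The squared length of the projection of $(\varepsilon_i)_i$ onto one of them is a chi-squared variable. It exceeds $R=56N\log n$ with probability at most $2^{(N+1)/2}e^{-R/4}\le n^{-13N}$. If this happens for none of the subspaces, the left-hand side is at most $\sqrt{Rn}\,\|g-f_0\|_n\le R+n\|g-f_0\|_n^2/4$.
\end{proof}

\end{document}
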